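# The Modified Continuous Newton Method as an Accelerated Regularization Method for Nonlinear Ill-Posed Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified continuous Newton method (MCNM) evolves an approximate inverse of the derivative together with the approximate solution. It was designed for equations with a boundedly invertible derivative. We show that the same system, started from the zero operator and stopped by the discrepancy principle, is a regularization method for ill-posed equations. It needs no inversion and no regularizing term, and the gain is arbitrary. We assume that the derivative satisfies a relative Lipschitz condition and that the initial point is close to a solution. Under a source condition of order $0<\nu\le 1/2$ and noise level $\delta$, the error has the optimal order $\delta^{2\nu/(2\nu+1)}$ and the stopping time is $O(\delta^{-1/(2\nu+1)})$. This is the square root of the order required by Landweber's method. The same bounds hold for the explicit Euler scheme with a sufficiently small step independent of $\delta$.

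AMS: 65J15, 65J20, 47J06

KEY WORDS: Continuous Newton method, inversion-free method, ill-posed problem, discrepancy principle, acceleration.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $\varphi$ be a $C^1$ map from a ball of $H_1$ to $H_2$. We study the equation

$$\varphi(x)=0 \tag{1.1}$$

when $\varphi'(x)$ need not have a bounded inverse and only $\varphi_\delta=\varphi-\eta$ is available. Here $\eta\in H_2$ is unknown and $\|\eta\|\le\delta$.

The modified continuous Newton method (MCNM) of Airapetyan and Puzynin [1, 2] is the system

$$\begin{cases}\dot x=-Y\varphi(x),\\ \dot Y=\rho^2\big(2\varphi'(x)^*-\varphi'(x)^*\varphi'(x)Y-Y\varphi'(x)\varphi'(x)^*\big).\end{cases}\tag{1.2}$$

Its convergence theorem [1, Theorem 3.1] requires a uniformly invertible derivative, an approximate inverse $Y(0)$, and a gain $\rho$ above a threshold that grows with the norm of the inverse. None of these requirements can be met in an ill-posed problem. Continuous Newton-type methods for such problems have therefore used the regularized operator $\varphi'^*\varphi'+\alpha(t)I$, with a prescribed function $\alpha(t)$. It is inverted exactly in [3], and simultaneously with the solution in [13].

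We prove that (1.2) itself regularizes if $Y(0)=0$. The mechanism is visible when $\varphi'\equiv K$ is constant. The component of the error at a spectral value $\lambda$ of $K^*K$ is then multiplied by

$$\exp\Big(-\int_0^t(1-e^{-2\rho^2s\lambda})\,ds\Big),$$

which is close to $e^{-\rho^2t^2\lambda}$ for small $\lambda$. This component is resolved at time $\lambda^{-1/2}$, whereas the gradient flow needs time $\lambda^{-1}$. The gain is not a mere change of time scale, because it survives explicit discretization with a fixed step. The difficulty in the nonlinear case is that $Y(t)$ is built from all past derivatives, which do not commute, while its norm may grow like $\sqrt t$.

The closest results are those of Hanke, Neubauer and Scherzer [9] for Landweber's iteration and of Tautenhahn [14] for the gradient flow. They use a one-point form of our condition (2.1) and assume that the source element is small. They obtain the optimal error with a stopping index or time of order $\delta^{-2/(2\nu+1)}$.

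For linear equations the square root of this order is attained by semi-iterative methods [6] and by Nesterov's scheme [12]. For nonlinear equations, regularizing properties of momentum and Anderson accelerations are studied in [10] and [5]. Newton-type methods are known to be of optimal order [8, 11], but they solve a regularized linear problem or run an inner iteration at each step; see also [7]. To our knowledge, the optimal error together with the square-root number of steps has not been proved for a nonlinear method without inversions or inner iterations. No smallness of the source element is needed below.

Our results are local, they depend on condition (2.1), and they give no improved rate for $\nu>1/2$. The saving is in the number of steps, and hence of evaluations of $\varphi$ and $\varphi'$. As in every method of Ulm's type [15], a step stores and multiplies operators, so we do not claim a saving in arithmetic operations.

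Section 2 states the assumptions and the theorem for the Euler scheme. Section 3 treats the differential equation. Section 4 contains the proofs.

## 2 The Euler Scheme for MCNM with Noisy Data

Let $x^\dagger$ be a solution of (1.1), and put $K=\varphi'(x^\dagger)$.

**Condition A.** *There are positive numbers $r,M,k$ such that*

*1) $\varphi$ is a $C^1$ map on the ball $B(x^\dagger,r)$, and $\|\varphi'(x)\|\le M$ there;*

*2) for $x,z\in B(x^\dagger,r)$ and $\xi\in H_1$,*

$$\|(\varphi'(x)-\varphi'(z))\xi\|\le k\|x-z\|\,\|\varphi'(z)\xi\|; \tag{2.1}$$

*3) $x_0-x^\dagger$ is orthogonal to $\ker K$.*

For a step $h>0$ put $A_n=\varphi'(x_n)$ and consider

$$\begin{cases}x_{n+1}=x_n-hY_n\varphi_\delta(x_n),\\ Y_{n+1}=Y_n+h\rho^2(2A_n^*-A_n^*A_nY_n-Y_nA_nA_n^*),\qquad Y_0=0.\end{cases}\tag{2.2}$$

**Definition 2.1** *For $\tau>1$, the stopping index $n_\delta$ is the first $n$ with $\|\varphi_\delta(x_n)\|\le\tau\delta$. If there is none, $n_\delta=\infty$.*

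Let $E_a$ be the spectral projection of $K^*K$ for $[0,a]$. We measure the smoothness of the initial error by

$$b(a)=\Big(\int\min\{1,(a/\lambda)^{3/4}\}\,d\|E_\lambda(x_0-x^\dagger)\|^2\Big)^{1/2}.$$

By part 3) of Condition A and dominated convergence, $b(a)\to0$ as $a\to0$.

**Theorem 2.2** *Let Condition A hold, and let $\rho>0$ and $\tau>1$. There are positive numbers $h_0,r_0,C$, depending only on $\rho,\tau,M,k,r$, such that for $h\le h_0$, $\|x_0-x^\dagger\|\le r_0$ and $\delta\ge0$ the following hold.*

*1) The iterates lie in $B(x^\dagger,r)$ for $n\le n_\delta$, and for $n<n_\delta$*

$$\|x_n-x^\dagger\|+(1+nh)\|\varphi_\delta(x_n)\|\le C\,b\big((1+nh)^{-2}\big). \tag{2.3}$$

*If $\delta=0$, then $x_n\to x^\dagger$.*

*2) If $\delta>0$, then $n_\delta<\infty$ and*

$$\|x_{n_\delta}-x^\dagger\|\le C\inf_{a>0}\big(b(a)+\delta a^{-1/2}\big). \tag{2.4}$$

*As $\delta\to0$, one has $x_{n_\delta}\to x^\dagger$ and $hn_\delta=o(1/\delta)$.*

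*3) If $x_0-x^\dagger=(K^*K)^\nu w$ with $0<\nu\le1/2$, then for $\delta>0$*

$$\|x_{n_\delta}-x^\dagger\|\le C_1\delta^{\frac{2\nu}{2\nu+1}},\qquad hn_\delta\le C_1\delta^{-\frac1{2\nu+1}}. \tag{2.5}$$

*For $\delta=0$ one has $\|x_n-x^\dagger\|\le C_1(1+nh)^{-2\nu}$. The constant $C_1$ depends also on $\nu$ and $\|w\|$.*

**Remark 2.3** Inequality (2.1) says that $\varphi'(x)=R\,\varphi'(z)$ for an operator $R$ with $\|R-I\|\le k\|x-z\|$. Assumptions of this kind are customary in proofs of convergence rates [8, 9, 11]. An example is $\varphi(x)=G(Vx)$, where $V$ is any bounded linear operator and $G'$ is Lipschitz and uniformly invertible.

Part 3) of Condition A only selects the solution. By (2.1), the points of $x^\dagger+\ker K$ in the ball all solve (1.1), and one takes the point nearest to $x_0$.

**Remark 2.4** The first exponent in (2.5) is optimal already for linear equations [4]. The second is exact for (2.2). Indeed, let $\varphi$ be affine, $\eta=0$ and $K^*Kw=\lambda w$, and take $\delta=\lambda^{\nu+1/2}\|w\|/(2\tau)$. After $n$ steps the residual is at least $1-(\rho nh)^2\lambda$ times the initial one. Hence $\rho hn_\delta\ge(2\lambda)^{-1/2}$. Landweber's iteration with a fixed step needs a multiple of $\lambda^{-1}$ steps on this example.

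## 3 MCNM as a Regularization Method

Consider (1.2) with $\varphi_\delta$ in place of $\varphi$, and with $x(0)=x_0$, $Y(0)=0$. Let $t_\delta$ be the first time at which $\|\varphi_\delta(x(t))\|\le\tau\delta$, or $\infty$ if there is none.

**Theorem 3.1** *Let Condition A hold, let $\rho>0$ and $\tau>1$, and let $\|x_0-x^\dagger\|\le r_0$, with $r_0$ as in Theorem 2.2. Then*

*1) the solution exists up to time $t_\delta$, with $x(t)\in B(x^\dagger,r)$; for $\delta=0$ it exists for all $t\ge0$ and $x(t)\to x^\dagger$;*

*2) for $\delta>0$ the time $t_\delta$ is finite and $x(t_\delta)$ satisfies (2.4); as $\delta\to0$, one has $x(t_\delta)\to x^\dagger$ and $t_\delta=o(1/\delta)$;*

*3) if $x_0-x^\dagger=(K^*K)^\nu w$ with $0<\nu\le1/2$, then for $\delta>0$*

$$\|x(t_\delta)-x^\dagger\|\le C_1\delta^{\frac{2\nu}{2\nu+1}},\qquad t_\delta\le C_1\delta^{-\frac1{2\nu+1}},$$

*and for $\delta=0$ one has $\|x(t)-x^\dagger\|\le C_1(1+t)^{-2\nu}$.*

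## 4 Proofs

### 4.1 Proof of Theorem 2.2

The proof is an induction on the statement that the speed of $x$ at time $t$ is at most $\varepsilon/(1+t)$. As long as this holds, $Y$ is close to its value for a linear problem (Lemma 4.1). The nonlinearity then acts as an additional data error proportional to the residual (Lemma 4.2). An energy inequality bounds the speed by a weighted sum of residuals (Lemma 4.3), and a linear estimate bounds that sum (Lemma 4.4).

We use three standard devices: the freezing of coefficients from the theory of parabolic equations, Schur's test, and the spectral splitting of the error at the stopping index [4].

Replace $\varphi,\eta,\delta,Y$ by $\rho\varphi,\rho\eta,\rho\delta,Y/\rho$. This reduces the problem to $\rho=1$ and changes $b$ only by bounded factors. Now $\|\varphi'\|\le L:=\max\{1,\rho M\}$, and we take $h\le1/(8L^2)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\rho,\tau,M,k,r$. Put

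$$t_n=nh,\quad T_n=1+t_n,\quad e_n=x_n-x^\dagger,\quad f_n=\varphi_\delta(x_n),\quad v_n=Y_nf_n,$$

$$m_n(\lambda)=1-(1-2h\lambda)^n,\qquad g_n(\lambda)=\frac{m_n(\lambda)}{\lambda}=2h\sum_{j<n}(1-2h\lambda)^j.$$

For $\lambda\in[0,L^2]$ and $n\ge1$,

$$\min\{1,t_n\lambda\}\lesssim m_n(\lambda)\le\min\{1,2t_n\lambda\},\qquad g_n(\lambda)\asymp(\lambda+1/t_n)^{-1}. \tag{4.1}$$

Let $\varepsilon$ be small, with $2\varepsilon<r$ and $8k\varepsilon\le1$. Further restrictions on $\varepsilon$ and $h$ will depend only on $\rho,\tau,M,k,r$. Suppose that $\ell<n_\delta$ and

$$\|e_j\|\le\varepsilon,\qquad T_j\|v_j\|\le\varepsilon\qquad(0\le j\le\ell). \tag{4.2}$$

Then $\|e_{\ell+1}\|\le2\varepsilon$. For $n\le\ell$ put

$$\varepsilon_0=0,\qquad \varepsilon_n=T_n^{-3/4}\max_{j<n}T_j^{7/4}\|v_j\|\le\varepsilon.$$

**Lemma 4.1** *Let $n\le\ell$, $B=A_nA_n^*$ and $N=B+T_n^{-1}I$. Then $Y_n=A_n^*G_n$, where $G_n=g_n(B)+X$ and*

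$$\|N^\alpha XN^\beta\|\lesssim\varepsilon_n\,t_n\,T_n^{-\alpha-\beta}\quad\text{for }(\alpha,\beta)=(1,0),\ (\tfrac12,\tfrac12),\ (\tfrac32,0). \tag{4.3}$$

**Proof.** For $n=0$ take $G_0=0$. Assume the assertion for all $j<n$. If $\varepsilon$ is small, it implies

$$\|G_j\|\le3T_j,\qquad\|A_jA_j^*G_j\|\le2\qquad(j<n). \tag{4.4}$$

We use the induction hypothesis only through (4.4), so the constant in (4.3) does not grow with $n$.

Write $A=A_n$ and $T=T_n$. Let $Q$ be the orthogonal projection onto the closure of the range of $A$. Define $R_j$ by $R_jA\xi=A_j\xi$ on the range of $A$, and by $R_j=I$ on $\ker Q$. By (2.1) it is well defined and extends to a bounded operator, with

$$R_n=I,\qquad\|R_j-I\|\le k\|x_j-x_n\|\le\tfrac12,\qquad\|R_{j+1}-R_j\|\le2kh\|v_j\|.$$

Put $p_j=R_j^*R_j-I$ and $a_j=R_j^*(R_{j+1}^*)^{-1}-I$. Define $Z_0=0$ and

$$\tilde Z_j=Z_j+h\big(2Q-Q(I+p_j)BZ_j-Z_j(I+p_j)B\big),\qquad Z_{j+1}=\tilde Z_j(I+a_j).$$

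Then $QZ_j=Z_j$, and substitution in (2.2) gives $Y_j=A^*Z_jR_j^*$. Since $A^*$ is injective on the range of $Q$, for $j<n$ we have

$$Z_j=QR_j^*G_j(R_j^*)^{-1},\qquad BZ_j=R_j^{-1}A_jA_j^*G_j(R_j^*)^{-1}.$$

By (4.4) and the boundedness of $B$, both $Z=Z_j$ and $Z=\tilde Z_j$ satisfy $\|Z\|\lesssim T_j$ and $\|BZ\|\lesssim1$. Interpolation gives

$$\|N^\gamma Z_j\|+\|N^\gamma\tilde Z_j\|\lesssim T_j^{1-\gamma},\qquad\gamma=0,\tfrac12,1. \tag{4.5}$$

Let $\mathcal PU=U-h(BU+UB)$. The recursion has the solution $Z_n=g_n(B)Q+X$, where

$$X=\sum_{j<n}\mathcal P^{\,n-1-j}\big(-hQp_jBZ_j-hZ_jp_jB+\tilde Z_ja_j\big). \tag{4.6}$$

Thus $Y_n=A^*(g_n(B)+X)$, and it remains to estimate $X$.

The map $\mathcal P$ commutes with left and right multiplication by functions of $B$, and

$$\mathcal P^iU=2^{-i}\sum_{l=0}^i\binom il(I-2hB)^l\,U\,(I-2hB)^{i-l}.$$

We have $\|B^\alpha(I-2hB)^l\|\lesssim(1+lh)^{-\alpha}$. The terms with $|l-i/2|>i/4$ have total binomial weight at most $2e^{-i/8}$. Therefore, with $s_j=1+t_n-t_j\le T$,

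$$\|N^\alpha(\mathcal P^{\,n-1-j}U)N^\beta\|\lesssim s_j^{-\alpha-\beta}\|U\|,\qquad0\le\alpha,\beta\le2. \tag{4.7}$$

Put $\omega_j=(T/T_j)^{3/4}$, so that $\|v_j\|\le\varepsilon_n\omega_j/T_j$. Summing the steps from $j$ to $n$, separately for $T_j\ge T/2$ and $T_j<T/2$, gives

$$\|p_j\|\lesssim\varepsilon_n\omega_js_j/T,\qquad\|a_j\|\lesssim h\varepsilon_n\omega_j/T_j.$$

Take $(\alpha,\beta)$ as in (4.3) and let $\gamma=\min\{\alpha,1\}$. We bound the three terms of (4.6), multiplied by $N^\alpha$ on the left and $N^\beta$ on the right.

- By (4.7), the first is $\lesssim h\varepsilon_n\omega_jT^{-1}s_j^{1-\alpha-\beta}$.
- In the second, move $N^\gamma$ onto $Z_j$, and absorb the factor $B$ in the right-hand weight. By (4.5) and (4.7), it is $\lesssim h\varepsilon_n\omega_jT^{-\gamma}s_j^{\gamma-\alpha-\beta}$.
- If $T_j\ge T/2$, moving $N^\gamma$ onto $\tilde Z_j$ gives the same bound for the third term. If $T_j<T/2$, then $s_j\ge T/2$, and (4.7) gives the bound $Ch\varepsilon_n\omega_jT^{-\alpha-\beta}$.

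Both $\alpha+\beta-1$ and $\alpha+\beta-\gamma$ lie in $[0,1/2]$. So each term is $\lesssim h\varepsilon_n\omega_j(T/s_j)^{1/2}T^{-\alpha-\beta}$. Since $h\sum_{j<n}\omega_j(T/s_j)^{1/2}\lesssim t_n$, (4.3) follows. □

From now on $S=KK^*$ and $u_n=Ke_n-\eta$. By (2.1),

$$\|f_n-u_n\|\le\tfrac k2\|e_n\|\,\|Ke_n\|,\quad\text{and hence}\quad\|Ke_n\|\le2(\|f_n\|+\delta), \tag{4.8}$$

whenever $\|e_n\|\le2\varepsilon$.

**Lemma 4.2** *For $n\le\ell$ there is $\zeta_n\in H_2$ such that*

$$e_{n+1}=e_n-hK^*g_n(S)(u_n+\zeta_n),\qquad\|\zeta_n\|+\|f_n-u_n\|\lesssim(\varepsilon_n+\|e_n\|)\|f_n\|. \tag{4.9}$$

**Proof.** Since $\delta<\|f_n\|$, the bound on $f_n-u_n$ follows from (4.8). It suffices to show that

$$Y_n=K^*g_n(S)(I+\Delta_n),\qquad\|\Delta_n\|\lesssim\varepsilon_n+\|e_n\|,$$

for then we take $\zeta_n=f_n-u_n+\Delta_nf_n$. The case $n=0$ is trivial, so let $n\ge1$.

Write $A_n=RK$ with $\|R-I\|\le k\|e_n\|$, and put $P=R^*R$. By Lemma 4.1,

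$$Y_n=K^*g_n(PS)R^*\big(I+g_n(B)^{-1}X\big).$$

Here $\|g_n(B)^{-1}X\|\lesssim\varepsilon_n$ by (4.1) and (4.3). It remains to compare $g_n(PS)$ with $g_n(S)$.

The operator $PS$ is similar to $B$, so its spectrum lies in $[0,L^2]$. Complexify $H_2$, and let $\Gamma$ be the boundary of

$$\{|z|\le1/T_j\}\cup\{|\arg z|\le\pi/4,\ |z|\le2L^2\}.$$

On $\Gamma$ we have $\|(z-S)^{-1}\|\lesssim1/|z|$ and $\|S(z-S)^{-1}\|\lesssim1$. A Neumann series gives

$$\|(z-PS)^{-1}-(z-S)^{-1}\|\lesssim\|e_n\|/|z|.$$

Also $|1-2hz|^j\lesssim e^{-ct_j|z|}$ on $\Gamma$. Cauchy's formula now yields, uniformly in $j$,

$$\|(I-2hPS)^j-(I-2hS)^j\|\lesssim\|e_n\|.$$

Hence $U=g_n(PS)-g_n(S)$ satisfies $\|U\|\lesssim t_n\|e_n\|$. The identity $Sg_n(PS)=P^{-1}m_n(PS)$ gives $\|SU\|\lesssim\|e_n\|$. By (4.1), $\|g_n(S)^{-1}U\|\lesssim\|e_n\|$. □

**Lemma 4.3** *For $n\le\ell+1$,*

$$T_n^4\big(\|f_n\|^2+\|v_n\|^2\big)\lesssim\|f_0\|^2+h\sum_{j<n}T_j^3\|f_j\|^2. \tag{4.10}$$

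**Proof.** Consider a step from an index $j\le\ell$ with $T_j\ge T_*$, where $T_*\ge2$ is a constant chosen below. We drop the index $j$ and use the notation of Lemma 4.1 at that index. Put

$$D=A^*(I-AY),\qquad F=D+(I-YA)A^*,\qquad|z|=\|N^{-1/2}Az\|.$$

Then $Y_{j+1}=Y+hF$ and $\|Az\|\lesssim|z|\le\|z\|$.

By (4.1) and (4.3), for small $\varepsilon$ the operator $N^{1/2}GN^{1/2}$ is bounded and its quadratic form is bounded below by a positive constant. The same estimates, with the boundedness of $B$, give

$$\|N^{1/2}G\|\lesssim T^{1/2},\qquad\|N^{1/2}(I-BG)\|\lesssim T^{-1/2},\qquad\|N^{1/2}(I-GB)N^{1/2}\|\lesssim\varepsilon+T^{-1}.$$

Consequently, for $\xi,z\in H_1$ and $y\in H_2$,

$$(YAz,z)\ge c|z|^2,\qquad|(YA\xi,z)|\lesssim|\xi|\,|z|,\qquad|(Yy,z)|\lesssim T^{1/2}\|y\|\,|z|, \tag{4.11}$$

$$|(Dy,z)|\lesssim T^{-1/2}\|y\|\,|z|,\qquad|((I-YA)A^*A\xi,z)|\lesssim(\varepsilon+T^{-1})|\xi|\,|z|. \tag{4.12}$$

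Since $F=A^*(2I-BG-GB)$, the two upper bounds in (4.11) also hold with $F$ in place of $Y$.

By (2.1) and (4.2),

$$f_{j+1}=f-hAv+hq,\qquad\|q\|\le\tfrac12kh\|v\|\,\|Av\|\lesssim\varepsilon T^{-1}|v|.$$

We have $A^*f=Df+A^*Av$. Expanding $v_{j+1}=(Y+hF)f_{j+1}$ with this identity gives $v_{j+1}=v+h\chi$, where

$$\chi=-YAv+(2I-YA)Df+(I-YA)A^*Av+Yq+hF(q-Av).$$

By (4.12), $|Df|\le\|Df\|\lesssim T^{-1/2}\|f\|$. Hence, for every $z$,

$$|(\chi+YAv,z)|\lesssim\big(T^{-1/2}\|f\|+(\varepsilon+h+T^{-1})|v|\big)|z|.$$

In particular, $\|\chi\|\lesssim T^{-1/2}\|f\|+|v|$. Choose $T_*$ large and $\varepsilon,h$ small. The lower bound in (4.11) then gives

$$\|v_{j+1}\|^2-\|v\|^2\le h\big(-c|v|^2+CT^{-1}\|f\|^2\big).$$

Next, $(f,Av)=(Df,v)+\|Av\|^2$, so

$$\|f_{j+1}\|^2-\|f\|^2\le Ch\big(T^{-1/2}\|f\|\,|v|+h|v|^2\big).$$

Finally, $T^{-1}\|v\|^2=T^{-1}(Yf,v)\lesssim T^{-1/2}\|f\|\,|v|$. For $W_j=\|f_j\|^2+\|v_j\|^2$ and small $h$, these three inequalities imply

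$$W_{j+1}\le(1-4h/T_j)W_j+ChT_j^{-1}\|f_j\|^2.$$

Since $(1+s)^4(1-4s)\le1$ for $s\ge0$, it follows that

$$T_{j+1}^4W_{j+1}\le T_j^4W_j+ChT_j^3\|f_j\|^2.$$

On the initial range $T_j\le T_*+1$, (2.2) gives $\|Y_j\|\lesssim1$ and $\|f_{j+1}\|\le(1+Ch)\|f_j\|$. So $W_j\lesssim\|f_0\|^2$ there, and summation proves (4.10). □

The last lemma concerns only the linear problem. For $j<n$ put

$$\Theta_n(\lambda)=\prod_{i<n}(1-hm_i(\lambda)),\qquad\kappa_{nj}(\lambda)=hm_j(\lambda)\prod_{j<i<n}(1-hm_i(\lambda)).$$

The quotient $\hat\kappa_{nj}(\lambda)=\kappa_{nj}(\lambda)/\lambda$ is a polynomial, and $0\le\hat\kappa_{nj}\le2hT_j$ on $[0,L^2]$. For a sequence $y=(y_j)$ in $H_2$ write

$$[y]_n^2=h\sum_{j<n}T_j^{5/2}\|y_j\|^2.$$

**Lemma 4.4** *For $\lambda\in[0,L^2]$ and $0\le\alpha\le1$,*

$$\lambda^\alpha\Theta_n\lesssim T_n^{-2\alpha},\qquad\kappa_{nj}\lesssim\begin{cases}h/(1+t_n-t_j),&T_n\le2T_j,\\ hT_j/T_n^2,&T_n>2T_j.\end{cases} \tag{4.13}$$

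*If $\tilde y_n=\sum_{j<n}\kappa_{nj}(S)y_j$, then $[\tilde y]_n\lesssim[y]_n$. Moreover, for $a>0$,*

$$\Big\|E_aK^*\sum_{j<n}\hat\kappa_{nj}(S)y_j\Big\|\lesssim T_n^{-3/4}\min\{1,T_n\sqrt a\}\,[y]_n. \tag{4.14}$$

**Proof.** Let $\mu_n=\min\{1,T_n\lambda\}$ and $\sigma_n=T_n\mu_n=\min\{T_n,T_n^2\lambda\}$. We claim that

$$h\sum_{j<i<n}m_i\ge c(t_n-t_j)\mu_n-C.$$

This is trivial if $t_n-t_j\le8$. Otherwise it follows from (4.1) by keeping the indices with $t_i\ge(t_j+t_n)/2$. Hence

$$\Theta_n\lesssim e^{-c\sigma_n},\qquad\kappa_{nj}\lesssim h\mu_je^{-c(t_n-t_j)\mu_n}. \tag{4.15}$$

Checking the cases $T_n\lambda\le1$ and $T_n\lambda>1$ shows that $\mu_j\le T_jT_n^{-2}\sigma_n(1+\sigma_n)$. So, with a smaller $c$,

$$\kappa_{nj}\lesssim hT_jT_n^{-2}\sigma_ne^{-c\sigma_n}\qquad\text{if }T_n>2T_j. \tag{4.16}$$

Since $\mu_j\le\mu_n$, these bounds imply (4.13). They also give

$$\sum_{j<n}\kappa_{nj}(T_n/T_j)^{3/2}\lesssim1,\qquad\sum_{n>j}\kappa_{nj}\,T_n/T_j\lesssim1. \tag{4.17}$$

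Indeed, the terms with $T_n\le2T_j$ are bounded by geometric series, by (4.15). For the others use (4.16), together with

$$h\sum_{j<n}T_j^{-1/2}\lesssim T_n^{1/2},\qquad\sum_n\frac h{T_n}\sigma_ne^{-c\sigma_n}\le h\sum_n\big(e^{-cT_n}+T_n\lambda e^{-cT_n^2\lambda}\big)\lesssim1.$$

Represent $S$ as multiplication by $\lambda$ in an $L^2$ space. By the Cauchy–Schwarz inequality and the first bound in (4.17), pointwise

$$T_n^{5/2}|\tilde y_n|^2\lesssim\sum_{j<n}\kappa_{nj}\frac{T_n}{T_j}\,T_j^{5/2}|y_j|^2.$$

Sum over $n$, use the second bound in (4.17), and integrate. This gives $[\tilde y]_n\lesssim[y]_n$.

Similarly, $\lambda\big|\sum_j\hat\kappa_{nj}y_j\big|^2$ is at most $h\sum_jT_j^{5/2}|y_j|^2$ multiplied by

$$\sum_{j<n}\frac{\kappa_{nj}\hat\kappa_{nj}}{hT_j^{5/2}}\le2\sum_{j<n}\kappa_{nj}T_j^{-3/2}\lesssim T_n^{-3/2}\min\{1,T_n^2\lambda\}.$$

The last step uses (4.17) and $\kappa_{nj}\le2hT_j\lambda$. Integration over $\{\lambda\le a\}$ proves (4.14). □

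We now close the induction. Solving (4.9) gives, for $n\le\ell+1$,

$$u_n=\Theta_n(S)(Ke_0-\eta)-\sum_{j<n}\kappa_{nj}(S)\zeta_j, \tag{4.18}$$

$$e_n=\Theta_n(K^*K)e_0+K^*\sum_{j<n}\hat\kappa_{nj}(S)(\eta-\zeta_j). \tag{4.19}$$

Define

$$d_n^2=\int\min\{T_n^2\lambda,\ (T_n^2\lambda)^{-3/4}\}\,d\|E_\lambda e_0\|^2.$$

Comparison of the integrands shows that

$$d_n\le\|e_0\|,\qquad d_n\min\{1,T_n\sqrt a\}\le b(a),\qquad\|Ke_0\|\lesssim T_n^{3/4}d_n. \tag{4.20}$$

By (4.13), $\lambda\Theta_j^2\lesssim\min\{\lambda,\lambda^{-1}T_j^{-4}\}$. Therefore

$$h\sum_{j<n}T_j^{5/2}\lambda\Theta_j^2\lesssim\min\{\lambda T_n^{7/2},\lambda^{-3/4}\},$$

and so $[\Theta(S)Ke_0]_n\lesssim T_n^{3/4}d_n$.

For $j\le\ell$ we have $\|\Theta_j(S)\eta\|\le\delta<\|f_j\|/\tau$. Thus (4.9), (4.18) and Lemma 4.4 give

$$[f]_n\le CT_n^{3/4}d_n+(\tau^{-1}+C\varepsilon)[f]_n.$$

Since $\tau>1$, for small $\varepsilon$ we obtain $[f]_n\lesssim T_n^{3/4}d_n$. Also $\|f_0\|\le2\|Ke_0\|+\|f_0\|/\tau$, so $\|f_0\|\lesssim T_n^{3/4}d_n$.

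Insert these bounds in (4.10). Apply (4.14) to (4.19), using $\|\eta-\zeta_j\|\lesssim\|f_j\|$. For $n\le\ell+1$ we get

$$T_n(\|f_n\|+\|v_n\|)\lesssim d_n\le b(T_n^{-2}),\qquad\|E_ae_n\|\lesssim b(a)\quad(a>0). \tag{4.21}$$

Now $E_{L^2}=I$ and $b\le\|e_0\|$. Hence

$$\|e_{\ell+1}\|+T_{\ell+1}\|v_{\ell+1}\|\le C\|e_0\|.$$

Choose $r_0\le\varepsilon$ with $Cr_0\le\varepsilon$. Then (4.2) passes from $\ell$ to $\ell+1$. It holds at $\ell=0$, because $v_0=0$. So the iterates stay in the closed ball of radius $\varepsilon$ up to the stopping index.

We have proved, with $\beta=b$, that

$$T_n\|f_n\|\lesssim\beta(T_n^{-2})\quad(n<n_\delta),\qquad\|E_ae_n\|\lesssim\beta(a)\quad(n\le n_\delta,\ a>0). \tag{4.22}$$

If $n_\delta=0$, this is immediate from $\|E_ae_0\|\le b(a)$.

Next let $e_0=(K^*K)^\nu w$, and allow the constants to depend on $\nu$ and $\|w\|$. We claim that (4.22) holds with $\beta(a)=a^\nu$. For $\nu\le3/8$ this follows from $b(a)\le a^\nu\|w\|$. The case $n_\delta=0$ is again immediate.

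Let $3/8<\nu\le1/2$ and $n_\delta\ge1$. Then $b(a)\lesssim a^{3/8}$. By (4.8), for every $a>0$,

$$\|e_n\|\le\|E_ae_n\|+a^{-1/2}\|Ke_n\|\le\|E_ae_n\|+2a^{-1/2}(\|f_n\|+\delta). \tag{4.23}$$

Use (4.21), and take $a=T_n^{-2}$ in (4.23). For $n<n_\delta$ this gives $\|f_n\|+\|v_n\|\lesssim T_n^{-7/4}$ and $\varepsilon_n+\|e_n\|\lesssim T_n^{-3/4}$. By (4.9),

$$\|\zeta_n\|+\|f_n-u_n\|\lesssim T_n^{-5/2}.$$

By (4.13), the sum in (4.18) has norm $\lesssim T_n^{-2}+T_n^{-5/2}\log(1+T_n)$, and $\|\Theta_n(S)Ke_0\|\lesssim T_n^{-1-2\nu}$. Hence $\|f_n\|\le\delta+CT_n^{-1-2\nu}$. Since $\delta<\|f_n\|/\tau$, this proves the first inequality of the claim. It also gives $\delta T_n^{1+2\nu}\lesssim1$ for $n\le n_\delta$, because $T_n\le2T_{n-1}$.

For the second inequality we apply $E_a$ to (4.19). The initial error contributes at most $a^\nu\|w\|$. The terms $\zeta_j$ contribute at most

$$2\min\{\sqrt a,L\}\;h\sum_jT_j\|\zeta_j\|\lesssim a^\nu.$$

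For the noise term, note that $\sum_j\kappa_{nj}=1-\Theta_n\le\min\{1,T_n^2\lambda\}$. So $\eta$ contributes at most

$$\delta\,T_n\min\{1,T_n\sqrt a\}\le\delta\,T_n^{1+2\nu}a^\nu\lesssim a^\nu.$$

The claim is proved.

The theorem now follows from (4.22) and (4.23), the latter being valid without any source condition. For $n<n_\delta$, the choice $a=T_n^{-2}$ gives $\|e_n\|\lesssim\beta(T_n^{-2})$. This proves (2.3), and the assertions for $\delta=0$ when $n_\delta=\infty$.

At a finite stopping index we have $\|f_{n_\delta}\|\le\tau\delta$, so

$$\|e_{n_\delta}\|\lesssim\beta(a)+\delta a^{-1/2}\qquad\text{for every }a>0.$$

If $\delta=0$, this gives $x_{n_\delta}=x^\dagger$, and the iteration remains there. If $\delta>0$, it gives (2.4) and hence $x_{n_\delta}\to x^\dagger$. With $\beta(a)=a^\nu$ and $a=\delta^{2/(2\nu+1)}$, it gives the error bound in (2.5).

Finally, $\delta T_n\lesssim\beta(T_n^{-2})$ for all $n<n_\delta$. So $n_\delta$ is finite when $\delta>0$. If $n_\delta\ge1$, take $n=n_\delta-1$ and note that $hn_\delta\le T_n$. Since $b(a)\to0$ as $a\to0$, we get $hn_\delta=o(1/\delta)$. With $\beta(a)=a^\nu$ we get the second bound in (2.5). □

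### 4.2 Proof of Theorem 3.1

By Condition A, $\varphi'$ is Lipschitz on $B(x^\dagger,r)$. So the right-hand side of the system is Lipschitz on sets where $Y$ is bounded. The Cauchy problem has a unique maximal solution, and the Euler polygons (2.2) converge to it uniformly on compact time intervals as $h\to0$.

Let $[0,t]$ be such an interval, with $t<t_\delta$. On it $\|\varphi_\delta(x(\cdot))\|-\tau\delta$ has a positive minimum. Hence, for small $h$, every $n$ with $nh\le t$ satisfies $n<n_\delta$. The constants in (4.22) do not depend on $h$. Passing to the limit, we obtain $\|x(t)-x^\dagger\|\le\varepsilon$ and

$$(1+t)\|\varphi_\delta(x(t))\|\lesssim\beta\big((1+t)^{-2}\big),\qquad\|E_a(x(t)-x^\dagger)\|\lesssim\beta(a).$$

Here $\beta=b$, or $\beta(a)=a^\nu$ under the source condition.

Thus $x(t)$ stays away from the boundary of $B(x^\dagger,r)$. The operator $Y$ solves a linear equation with bounded coefficients, so it cannot blow up in finite time. The solution therefore extends up to $t_\delta$. If $t_\delta$ is finite, the estimates hold there by continuity.

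The last three paragraphs of Section 4.1 use only these estimates, (4.23) and the stopping rule. They apply with $1+t$ in place of $T_n$ and give all three assertions. □
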